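# WL count VC: The VC dimension of graph neural networks at every depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morris, Geerts, Tönshoff, and Grohe showed that the VC dimension of $L$-layer graph neural networks (GNNs) of unrestricted width, on graphs of order at most $n$, equals the number of classes formed by $L$ rounds of the Weisfeiler–Leman algorithm (1-WL). We ask how large this number is, and we find the asymptotics of its logarithm for every depth and every number of Boolean features. For two layers and no features, the VC dimension is $2^{(\kappa+o(1))n^2/2}$, where $\kappa$ is the value of an explicit entropy maximization problem and $0.88<\kappa<0.99$. With one, two, or at least three features, two layers shatter an exponentially small, a constant, or a $1-o(1)$ fraction of all graphs. On trees, every further layer raises the VC dimension to an unbounded power. Without features, its logarithm is asymptotic to $\pi^2n/(3\ln n)$ for $L=2$ and to $\pi^2n/(6\ln\cdots\ln n)$, with $2L-3$ logarithms, for $L\ge3$.

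## 1 Introduction

GNNs are the standard models for learning on graphs, and their power to separate graphs is that of the 1-WL [12, 16]. Morris et al. [11] turned this fact into a statement about generalization. Let $m_{n,d,L}$ be the number of classes into which $L$ rounds of the 1-WL divide the graphs of order at most $n$ with $d$ Boolean features. They proved that $m_{n,d,L}$ is exactly the VC dimension of $L$-layer GNNs on these graphs.

Their identity leaves the size of $m_{n,d,L}$ open. In particular, it does not say how much capacity a layer adds. One round sees only the degree sequence of a featureless graph, and three rounds identify almost every graph. For two rounds, these facts place the logarithm of the VC dimension anywhere between order $n$ and order $n^2$. They say nothing about trees, where the 1-WL eventually separates all inputs.

This paper carries out the count. We prove the following.

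1. Without features, the VC dimension of two-layer GNNs is the number of graphs raised to the power $\kappa+o(1)$. We give a variational formula for $\kappa$ and show $0.88<\kappa<0.99$; see Theorem 2.
2. With features, the two-layer count has three further regimes, for $d=1$, $d=2$, and $d\ge3$; see Theorem 3.
3. On trees, we give the asymptotics of the logarithm of the VC dimension in closed form, for all $d\ge0$ and $L\ge2$; see Theorem 4.

| Inputs | $L=1$ | $L=2$ | $L\ge3$ |
|---|---|---|---|
| Graphs, $d=0$ | $4^n$ † | $2^{\kappa n^2/2}$ | $2^{n^2/2}$ † |
| Graphs, $d\ge1$ | $n^{(2^d-1)n}$ | $2^{n^2/2}$ | $2^{n^2/2}$ † |
| Trees, $d=0$ | $\exp(\pi\sqrt{2n/3})$ † | $\exp\frac{\pi^2n}{3\ln n}$ | $\exp\frac{\pi^2n}{6\ln^{(2L-3)}n}$ |

*Table 1: VC dimension of $L$-layer GNNs, up to a factor $1+o(1)$ in the exponent. Entries marked † follow from known results.*

### 1.1 Related work

**VC dimension of GNNs.** After [11], VC bounds were obtained for Pfaffian activations [6], for networks of width one [5], and in terms of margins [7]; see [15] for a survey. These works restrict the network. To our knowledge, the unrestricted quantity $m_{n,d,L}$ has not been evaluated.

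**Counting 1-WL classes.** The closest result is that of Balister et al. [3], who showed that there are $(c+o(1))4^n/n^{3/4}$ degree sequences of $n$-vertex graphs, for a constant $c>0$. This is the one-round case. Three rounds identify almost all graphs by Babai, Erdős, and Selkow [2], and two rounds do not [14]. Barrus and Donovan [4] studied two-round classes under the name *neighborhood degree lists*. They characterized the realizable lists by a block decomposition, which we use, but did not count them. We know of no earlier asymptotic count for two rounds, or for trees with a fixed number $L\ge2$ of rounds.

**Enumeration methods.** Maximizing an entropy over graphons is an established way to count graphs [10]. We count equivalence classes instead, which changes both the entropy and the constraint. Pach et al. [13] proved that the logarithm of the number of $n$-vertex rooted trees of height $h\ge3$ is asymptotic to $\pi^2n/(6\ln^{(h-2)}n)$. This is the source of the constant $\pi^2/6$ in our result, and Lemma 6 extends their lower bound to trees with features.

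## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. We write $\log$ for the binary logarithm, $\ln^{(j)}$ and $\exp^{(j)}$ for $j$-fold iterates, $H$ for entropy in bits, and $H_2$ for the binary entropy function. Throughout, $d\ge0$ and $L\ge1$ are fixed, $k:=2^d$, and $n\to\infty$.

**Graphs.** Graphs are simple and undirected, and each vertex carries one of the $k$ features in $\{0,1\}^d$. A *random graph* has vertex set $[n]$ and uniformly random edges and features. Put
$$g_{n,d}:=k^n2^{\binom n2}/n!.$$
There are $(1+O(n^22^{-n}))g_{n,0}$ isomorphism types of featureless graphs of order $n$ [8, Chapter 9]. Hence there are $(1+O(n^22^{-n}))g_{n,d}$ types of order at most $n$ with features.

If an isomorphism-invariant property of the random graph has probability $1-p$, then at least $(1-p)g_{n,d}$ types of order $n$ have it. The number of remaining types of order at most $n$ is therefore at most
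$$(p+O(n^22^{-n}))\,g_{n,d}.\tag{1}$$

**The Weisfeiler–Leman algorithm.** Let $C_0(v)$ be the feature of $v$, and let
$$C_{t+1}(v):=\bigl(C_t(v),\{\!\{C_t(u)\mid u\in N(v)\}\!\}\bigr).$$
The *$L$-histogram* of a graph is the multiset of its colors $C_L(v)$. We let $m_{n,d,L}$ count the $L$-histograms of graphs of order at most $n$, and $m^{\rm tree}_{n,d,L}$ those of trees. We use two known facts.

- In a random graph, $C_2$ is injective with probability $1-o(1)$ [2].
- In a tree, $C_L(v)$ carries the same information as the isomorphism type of the radius-$L$ ball rooted at $v$ [1].

**VC dimension of GNNs.** We consider all $L$-layer GNNs with a graph-level readout, with no bound on the width. By [11, Propositions 1 and 2, and their proofs], they shatter a finite set of graphs if and only if its $L$-histograms are pairwise different. So $m_{n,d,L}$ and $m^{\rm tree}_{n,d,L}$ are their VC dimensions on graphs and on trees of order at most $n$.

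## 3 WL count VC

We first record the depths that need little new work.

**Proposition 1.** *We have $m_{n,0,1}=\Theta(4^n/n^{3/4})$, and $\log m_{n,d,1}\sim(k-1)n\log n$ for $d\ge1$. For $L\ge3$ and all $d$, we have $m_{n,d,L}\sim g_{n,d}$.*

Now consider two layers. The classes of $C_1$ cut the adjacency matrix into blocks. Given $C_1$, the coloring $C_2$ records exactly the row and column sums of every block [4]. Small blocks lose little information: the sixteen $2\times2$ matrices have fifteen different lists of sums. Without features, however, small blocks require linearly many distinct degrees, and this forces the edge densities away from $1/2$. The VC dimension is decided by the best compromise between these two losses.

The *margin* of a $0/1$ matrix is the pair of its row-sum and column-sum vectors. Let $\mathcal M_{a,b}$ be the set of margins of $a\times b$ matrices, and let $|\mu|$ be the number of ones in a matrix with margin $\mu$. For $p\in[0,1]$, define
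$$s_{a,b}(p):=\frac1{ab}\max\bigl\{H(\mu)\ \big|\ \mu\text{ a random element of }\mathcal M_{a,b},\ \mathbb E|\mu|=abp\bigr\}.$$

A *profile* consists of a probability space $\Omega$, a measurable map $a\colon\Omega\to\{1,2,\dots\}$, and a symmetric measurable map $W\colon\Omega^2\to[0,1]$. We think of $x\in\Omega$ as a vertex, of $a(x)$ as the size of its degree class, and of $w(x):=\mathbb E_yW(x,y)$ as its normalized degree. The profile is *admissible* if
$$\mathbb E_x\left[\frac{\mathbf 1\{w(x)\in I\}}{a(x)}\right]\le|I|\quad\text{for every interval }I.\tag{2}$$
This says that different classes need different degrees. The *value* of the profile is $\mathbb E_{x,y}\,s_{a(x),a(y)}(W(x,y))$, with $x,y$ independent. Let $\kappa$ be the supremum of the values of admissible profiles.

**Theorem 2.** *We have $0.88<\kappa<0.99$ and*
$$\tfrac{\kappa}{2}n^2-O(n^{13/7})\le\log m_{n,0,2}\le\tfrac{\kappa}{2}n^2+O(n\log n).$$

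For the upper bound, we turn the uniform distribution on two-round colorings into a profile. For the lower bound, we sample the margins of all blocks independently. We then add $o(n)$ vertices to correct the degrees, so that the 1-WL finds the intended blocks.

With features, $C_1(v)$ contains $k$ neighbor counts instead of one. Small blocks become much cheaper, and the deficit in the exponent disappears.

**Theorem 3.** *With $\lambda=2/\pi^2$,*
$$\frac{m_{n,d,2}}{g_{n,d}}=\begin{cases}2^{-\Theta(n)}&\text{if }d=1,\\[2pt] \displaystyle\sum_{j\ge0}\frac{e^{-\lambda}\lambda^j}{j!}\Bigl(\frac{15}{16}\Bigr)^{\binom j2}+o(1)\approx0.9987&\text{if }d=2,\\[2pt] 1-o(1)&\text{if }d\ge3.\end{cases}$$

On all graphs, layers beyond the third change the VC dimension only by a factor $1+o(1)$. On trees, no such saturation occurs. Below, $\zeta$ is the Riemann zeta function.

**Theorem 4.** *For all $d\ge0$ and $L\ge2$,*
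$$\ln m^{\rm tree}_{n,d,L}\sim\begin{cases}n\left(\dfrac{k(k+1)\,\zeta(k+1)}{\ln n}\right)^{1/k}&\text{if }L=2,\\[10pt] n\left(\dfrac{k\,\zeta(k+1)}{\ln^{(2L-3)}n}\right)^{1/k}&\text{if }L\ge3.\end{cases}$$

Each layer contributes two logarithms because a vertex looks in two directions. It sees one more level of its descendants, which allows richer subtrees. It also sees one more ancestor, which locates it more precisely in the tree. The lower bound exploits both effects through a hierarchy of addresses written in vertex degrees. The upper bound shows that no tree does better.

**Discussion.** The capacity in Theorem 2 comes from atypical graphs. Almost all featureless graphs have their degrees in an interval of length $O(\sqrt{n\log n})$, so they share only $2^{O((n\log n)^{3/2})}$ two-round histograms. Random graphs therefore predict the wrong order of $\log m_{n,0,2}$.

For featureless trees and $L\ge3$, Theorem 4 and [13] show that $L$ layers shatter, on the logarithmic scale, as many trees as there are rooted trees of height $2L-1$. In particular, no fixed depth reaches VC dimension $2^{\Omega(n)}$ on trees, whatever the width.

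## 4 Limitations and future work

The proof of Theorem 2 is effective, so enumeration approximates $\kappa$ to any accuracy, though not at practical cost. We have no closed form for $\kappa$, and our numerical upper bound is crude. All results concern unrestricted width and worst-case distributions. The iterated logarithms in Theorem 4 take effect only at sizes far beyond experiments, and we report none. It remains open how the count on trees behaves when $L$ grows with $n$, and whether planar graphs obey a similar law.

## 5 Conclusion

We evaluated the number of 1-WL classes, and hence the VC dimension of wide GNNs, as a function of depth. On featureless graphs, two layers attain a fixed fraction $\kappa<1$ of the largest possible exponent. One Boolean feature or one further layer recovers the rest. On trees, the order of the exponent increases with every layer, and we found its leading term.

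## A Missing proofs

We repeatedly use that $r$ objects form at least $(r/M)^M$ multisets of size $M$.

### A.1 Proof of Proposition 1

The first claim follows by summing the formula of [3] over all orders.

Let $d\ge1$. There are at most $kn^k$ one-round colors, so $m_{n,d,1}\le\binom{kn^k+n}{n}\le n^{(k-1)n}2^{O(n)}$. Conversely, take $q=\lceil n/\log n\rceil$ auxiliary vertices of each feature. Joining the other $n-kq$ vertices to them realizes any multiset of neighbor-count vectors from $[q]^k$. There are at least $(q^k/n)^{n-kq}=n^{(k-1-o(1))n}$ such multisets, and one histogram contains at most $2^n$ of them.

Finally, if $C_2$ is injective, the $3$-histogram determines the graph. This holds with probability $1-o(1)$, so the last claim follows from (1). ∎

### A.2 Proof of Theorem 2

**Lemma 5.** *The function $s_{a,b}=s_{b,a}$ has the following properties.*

1. *It is concave, and $0\le s_{a,b}(p)\le H_2(p)$.*
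2. *Under the maximizing distribution, every row sum has mean $bp$ and every column sum has mean $ap$.*
3. *If $a=a_1+\dots+a_r$, then $a\,s_{a,b}(p)\le\sum_ia_i\,s_{a_i,b}(p)$.*

*Proof.* Concavity follows by mixing distributions. By strict concavity of entropy, the maximizer is unique, so it is invariant under row and column permutations. Draw $\mu$ from it, and then draw a uniform matrix with margin $\mu$. By symmetry every entry has mean $p$, which gives (2). The entries determine $\mu$, so subadditivity of entropy gives the upper bound in (1). If we cut the matrix into strips of $a_1,\dots,a_r$ rows, the margins of the strips also determine $\mu$. This gives (3). ∎

**Upper bound on the count.** It suffices to count the colorings $C_2$ of graphs on $[n]$, for $n\ge2$. Fix the degree of every vertex, in one of at most $n^n$ ways. Let the degree classes $V_i$ have sizes $a_i$ and distinct degrees $d_i$. Let $\mathcal A$ be the set of colorings $C_2$ with these degrees.

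Draw a uniform element of $\mathcal A$, and let $p_{ij}$ be the expected density of ones in the block $V_i\times V_j$. Then $\sum_ja_jp_{ij}=d_i$. The row sums of the diagonal blocks take at most $n^n$ joint values, so
$$\log|\mathcal A|\le n\log n+\sum_{i<j}a_ia_j\,s_{a_i,a_j}(p_{ij}).\tag{3}$$

Define a profile on triples $x=(i,\xi,\eta)$ with independent coordinates. The index $i$ has probability $a_i/n$, and $\xi$ is uniform in $[0,1]$. We have $\eta=2$ with probability $4/(n+2)$, and $\eta=1$ otherwise. Put
$$a(x):=\eta a_i,\qquad W(x,x'):=\frac{np_{ii'}+\xi+\xi'}{n+2}.$$
Given $i$, the degree $w(x)=(d_i+\xi+1/2)/(n+2)$ is uniform on an interval $J_i$ of length $1/(n+2)$. These intervals have disjoint interiors. Since $\mathbb E[1/\eta]=n/(n+2)$, the left side of (2) equals $\sum_i|I\cap J_i|\le|I|$. So the profile is admissible.

By concavity and nonnegativity, $s_{a_i,a_{i'}}(W(x,x'))\ge\frac n{n+2}s_{a_i,a_{i'}}(p_{ii'})$. Also, $\eta=\eta'=1$ with probability $1-O(1/n)$. Hence the sum in (3) is at most $\kappa n^2/2+O(n)$, as required.

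**Lower bound on the count.** Put $\varepsilon=n^{-1/7}$ and $B=\lceil1/\varepsilon\rceil$. Take an admissible profile of value at least $\kappa-\varepsilon$.

*Step 1: Bounding the class sizes.* Wherever $a(x)\ge2B$, write $a(x)$ as a sum of integers in $[B,2B)$. Using an extra random coordinate, replace $a(x)$ by one summand, chosen with probability proportional to its size. By Lemma 5(3), applied in both arguments, the value does not decrease. Now $a<2B$ everywhere, and (2) holds with $|I|+\varepsilon$ on the right.

*Step 2: Choosing the classes.* Draw $x_1,\dots,x_n$ independently. Set $a_i=a(x_i)$ with probability $1/a(x_i)$, and $a_i=0$ otherwise, so that $\mathbb E[a_i\mid x_i]=1$. Write $p_{ij}=W(x_i,x_j)$ and $w_i=w(x_i)$. With probability $1-o(1)$, uniformly in the profile:

- (a) $\sum_ia_i\le(1+\varepsilon)n$;
- (b) $\bigl|\sum_{j\ne i}a_jp_{ij}-nw_i\bigr|\le\varepsilon n$ for all $i$;
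- (c) for every interval $I$, at most $(|I|+4\varepsilon)n$ indices have $a_i>0$ and $w_i\in I$;
- (d) $\sum_{i<j}a_ia_j\,s_{a_i,a_j}(p_{ij})\ge(\kappa-2\varepsilon)n^2/2$, where terms with $a_ia_j=0$ are zero.

Indeed, (a) and (b) fail with probability at most $O(n)e^{-\Omega(\varepsilon^4n)}$ by Hoeffding's inequality. For (c), apply that inequality to the $O(\varepsilon^{-2})$ relevant intervals with endpoints in $\varepsilon\mathbb Z$, and round $I$ outward. The sum in (d) has mean at least $(\kappa-\varepsilon)\binom n2$, and one sample changes it by $O(B^2n)$. By the bounded differences inequality, (d) fails with probability $e^{-\Omega(\varepsilon^6n)}$.

Fix such an outcome. Discard the indices with $a_i=0$, and renumber so that $w_1\le w_2\le\cdots$. Define target degrees
$$t_i:=\max_{j\le i}\bigl(\lceil nw_j+2\varepsilon n\rceil+i-j\bigr).$$
These integers increase strictly. By (c), $i-j+1\le n(w_i-w_j)+4\varepsilon n$ for $j\le i$, so
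$$nw_i+2\varepsilon n\le t_i\le nw_i+6\varepsilon n.\tag{4}$$

*Step 3: Choosing the margins.* Take disjoint sets $V_i$ of sizes $a_i$, with no edges inside them. For $i<j$, independently draw $\mu_{ij}\in\mathcal M_{a_i,a_j}$ from the maximizer for $p_{ij}$. The array $\mu=(\mu_{ij})$ determines a degree $\deg_\mu(v)$ for each vertex. Call $\mu$ *good* if $|\deg_\mu(v)-nw_i|\le2\varepsilon n$ for all $i$ and all $v\in V_i$.

By Lemma 5(2), property (b), and Hoeffding's inequality, $\mu$ is good with probability at least $1-n^{-2}$ for large $n$. There are at most $2^{2n^2}$ arrays. Thus, if $\Gamma$ is the number of good arrays, then $H(\mu)\le1+\log\Gamma+2$. By (d),
$$\log\Gamma\ge(\kappa-2\varepsilon)n^2/2-3.$$

*Step 4: Correcting the degrees.* For each good array, choose a graph realizing it. For $v\in V_i$, put $f(v):=t_i-\deg_\mu(v)$. By (4), $0\le f(v)\le8\varepsilon n$. Add an ordered set $U$ of $\lceil8\varepsilon n\rceil$ vertices, and join $v$ to the first $f(v)$ of them. The resulting graph has at most $n+10n^{6/7}$ vertices, and every vertex of $V_i$ has degree $t_i$.

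The map $f$ and the coloring $C_2$ of this graph together determine $\mu$. Indeed, $f$ determines all edges at $U$, and hence the degrees in $U$. Remove their contribution from the multiset of neighbor degrees of $v$. In what remains, $t_j$ has multiplicity $|N(v)\cap V_j|$.

There are $n^{O(n)}$ maps $f$, and $n^{O(n)}$ colorings with a given histogram. So we obtain at least $\Gamma n^{-O(n)}$ histograms. For a given order $N$, taking $n=N-\lceil10N^{6/7}\rceil$ yields $\log m_{N,0,2}\ge\kappa N^2/2-O(N^{13/7})$.

**Small blocks.** Let $c_e$ count the margins in $\mathcal M_{a,b}$ with $e$ ones, and let $\ell_{a,b}:=1-\log|\mathcal M_{a,b}|/(ab)$. If $a=1$ or $b=1$, then $c_e=\binom{ab}e$ and $\ell_{a,b}=0$. By the Gale–Ryser theorem, two vectors with equal totals form a margin exactly when the sorted column sums are majorized by the conjugate of the sorted row sums. This gives the following values.

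| $(a,b)$ | $c_0,\dots,c_{ab}$ | Total | $\ell_{a,b}$ |
|---|---|---|---|
| $(2,2)$ | $1,4,5,4,1$ | $15$ | $0.0232\ldots$ |
| $(2,3)$ | $1,6,12,16,12,6,1$ | $54$ | $0.0408\ldots$ |
| $(3,3)$ | $1,9,27,55,72,72,55,27,9,1$ | $328$ | $0.0713\ldots$ |

The function $1-H_2(1/2+\delta)$ is a power series in $4\delta^2$ whose coefficients are nonnegative and sum to one. Its first term is $2\delta^2/\ln2$. Therefore
$$\frac{2\delta^2}{\ln2}\le1-H_2(1/2+\delta)\le2.886\,\delta^2+4.46\,\delta^4.\tag{5}$$

**The bound $\kappa<0.99$.** Take an admissible profile of value $1-\Delta$, and let $\theta=\Pr[a=1]$. Every integer above one is a sum of twos and threes. So Lemma 5(3) and the table give $s_{a,b}\le1-0.023$ for $a,b\ge2$. Hence $\Delta\ge0.023(1-\theta)^2$.

By (2), the law of $w$ restricted to $\{a=1\}$ has mass $\theta$ and density at most one. Thus $\operatorname{Var}w\ge\theta^3/12$. The functions $w(x)-\mathbb Ew$ and $w(y)-\mathbb Ew$ are projections of $W-\mathbb EW$ onto orthogonal subspaces, so $\operatorname{Var}W\ge2\operatorname{Var}w$. Lemma 5(1) and (5) now give $\Delta\ge\theta^3/(3\ln2)$.

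Using the first bound for $\theta\le0.3$ and the second for $\theta\ge0.3$ gives $\Delta>0.011$.

**The bound $\kappa>0.88$.** We first show that
$$s_{a,b}(p)\ge H_2(p)-\ell_{a,b}\quad\text{for }a,b\le3.\tag{6}$$
By the Gibbs variational principle, $ab\,s_{a,b}(p)=\inf_{z>0}\log\sum_ec_ez^{e-abp}$. With $\binom{ab}e$ in place of $c_e$, the infimum is $ab\,H_2(p)$.

By the table, $c_e/\binom{ab}e$ is a nondecreasing function of $|e-ab/2|$. So is $z^{e-ab/2}+z^{ab/2-e}$. Chebyshev's association inequality for the binomial distribution gives
$$\sum_ec_ez^{e-ab/2}\ge\frac{|\mathcal M_{a,b}|}{2^{ab}}\sum_e\binom{ab}ez^{e-ab/2},$$
and (6) follows.

Let $\Omega=[-5/24,5/24]$. Let $a(x)$ count the intervals $[-j/24,j/24]$, $j\in\{3,4,5\}$, that contain $x$. Give $\Omega$ the probability density $a(x)$, and put $W(x,y)=1/2+x+y$. Then $w(x)=1/2+x$, so (2) holds.

The sizes $1,2,3$ have probabilities $1/12,1/6,3/4$. Hence
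$$\mathbb E\,\ell_{a(x),a(y)}=\tfrac1{36}\ell_{2,2}+\tfrac14\ell_{2,3}+\tfrac9{16}\ell_{3,3}<0.052.$$
Also, $\mathbb E(x+y)^2=1/48$ and $\mathbb E(x+y)^4<0.0011$, so (5) gives $\mathbb E\,H_2(W)>0.934$. By (6), the value exceeds $0.882$. ∎

### A.3 Proof of Theorem 3

Say that two vertices *collide* if they have the same color $C_1$. For a graph $G$ on $[n]$, let $F(G)$ count the graphs on $[n]$ with the same coloring $C_2$. This coloring determines all edges at a vertex that collides with no other vertex.

**The case $d\ge2$.** A histogram with injective $C_2$ belongs to exactly $n!\,F(G)$ graphs on $[n]$, where $G$ is any one of them. By (1), there are only $o(g_{n,d})$ other histograms. So, for a random graph $G$,
$$m_{n,d,2}/g_{n,d}=\mathbb E[1/F(G)]+o(1).$$
We may condition on features that each occur $(1/k+o(1))n$ times. Two given vertices then collide with probability $O(n^{-k/2})$. For $d\ge3$, there is no collision with probability $1-o(1)$, and then $F=1$.

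Let $d=2$. There are $(1/8+o(1))n^2$ pairs with equal features. Fix boundedly many vertices and condition on the graph they induce. Their colors $C_1$ are then independent. By the local limit theorem, two of them with equal features collide with probability $(1+o(1))(\pi n/4)^{-2}$. Any $r\ge3$ of them all collide with probability $O(n^{-2(r-1)})=o(n^{-r})$.

Let $X$ count the colliding pairs. By these estimates, overlapping pairs contribute $o(1)$ to each factorial moment of $X$, and the $j$th factorial moment tends to $\lambda^j$. So $X$ is asymptotically Poisson with mean $\lambda$, and the colliding pairs are disjoint with probability $1-o(1)$.

Now condition on $j$ given disjoint pairs colliding, and on the graph on their union. The same moment computation shows that no further collision occurs with probability $e^{-\lambda}+o(1)$, whatever that graph is. Hence, given $X=j$, the graph on the colliding vertices is asymptotically uniform.

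Each block between two colliding pairs contributes a factor $2$ to $F$ if it is a permutation matrix, and a factor $1$ otherwise. All other edges are determined by $C_2$. Thus $\mathbb E[1/F\mid X=j]\to(15/16)^{\binom j2}$, which proves the formula.

**Lower bound for $d=1$.** Give each vertex $i$ its parity as its feature, and choose the edges at random. For $i=n,n-1,\dots$, reveal the edges from $i$ to $[i-1]$. This fixes the vector $z_i\in\mathbb Z^2$ of neighbor counts of $i$.

For $i>\sqrt n$, define $t\ge0$ by $n4^{-t-1}<i\le n4^{-t}$. We demand that the first coordinate of $z_i$ be $2^t$ modulo $2^{t+1}$, and that $z_i$ differ from all earlier vectors with the same $t$. There are fewer than $4i$ such vectors.

Let $R=10\sqrt{2^ti}$. Since $2^t\le\sqrt i$, we have $10\cdot2^t\le R\le10i^{3/4}$. At least $R^2/2^t=100i$ lattice points with the required residue lie within $\ell_\infty$-distance $R$ of the conditional mean of $z_i$. By Stirling's formula, each has conditional probability at least $i^{-1}e^{-O(R^2/i)}$. So the demand is met with conditional probability at least $e^{-O(2^t)}$. As $\sum_tn4^{-t}2^t=O(n)$, all demands are met with probability at least $e^{-O(n)}$.

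The residue classes for different $t$ are disjoint. So in this event no two vertices above $\sqrt n$ collide, at most $2\sqrt n$ vertices take part in collisions, and $F\le2^{2n}$. Hence
$$m_{n,1,2}\ge e^{-O(n)}\,2^{\binom n2}/(2^{2n}n!)=2^{-O(n)}g_{n,1}.$$

**Upper bound for $d=1$.** Call a graph on $[n]$ *crowded* if it has $r=\lceil\varepsilon n\rceil$ disjoint colliding pairs. Given $C_1$ and such pairs, $C_2$ is determined by the margins of the $\binom r2$ blocks between the pairs, together with all other edges. So crowded graphs have at most
$$n^{O(n)}\,2^{\binom n2}(15/16)^{\binom r2}=2^{-\Omega(n^2)}g_{n,1}$$
histograms. By (1), it remains to find a constant $\varepsilon>0$ for which a random graph is crowded with probability $1-e^{-\Omega(n)}$.

We may assume that both features occur at least $n/3$ times. Fix a set $S$ of $\lfloor n/6\rfloor$ vertices with equal features. Call $v\in S$ *typical* if its degree in $G[S]$ is within $K\sqrt n$ of $|S|/2$. If fewer than half of the vertices of $S$ are typical, then a quarter of them deviate in the same direction. Hoeffding's inequality for their degree sum, with a union bound over subsets, bounds the probability of this by $2^ne^{-\Omega(K^2n)}$. Choose the constant $K$ so that this is $e^{-\Omega(n)}$.

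Condition on a graph $G[S]$ in which at least half of the vertices are typical. Their neighbor-count vectors are independent. Each hits any given lattice point of one fixed $\sqrt n\times\sqrt n$ square with probability $\Theta(1/n)$. So each point is hit at least twice with probability $\Omega(1)$. By the bounded differences inequality, $\Omega(n)$ points are hit at least twice, except with probability $e^{-\Omega(n)}$. ∎

### A.4 Proof of Theorem 4

Put $A:=k\zeta(k+1)$. Let $y_1:=n^{1/(k+1)}$. For $h\ge2$, let
$$y_h:=\ln^{(h-1)}n,\qquad\beta_h:=\bigl(A/\ln^{(h-1)}y_{h-1}\bigr)^{1/k}.$$
We must show that $\ln m^{\rm tree}_{n,d,L}\sim\beta_Ln$.

**Trees of bounded height.** Let $\mathcal R_h$ be the set of isomorphism types of rooted trees with features and height at most $h$. Let $r_h(b)$ count those with at most $b$ vertices. Then $r_1(b)=O(b^k)$ and $r_h(b)\le(4k)^b$.

For $\beta\to0$ and $\gamma\in\{\beta,\beta^2\}$,
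$$\Phi(\beta,\gamma):=\sum_{j\ge1}\frac kj\,\frac{e^{-j\gamma}}{(1-e^{-j\beta})^k}\sim A\beta^{-k}.\tag{7}$$
To see this, use $1/x\le1/(1-e^{-x})\le1+1/x$ and expand the $k$th power. The leading term is $k\beta^{-k}\sum_je^{-j\gamma}j^{-k-1}$, and the other terms sum to $O(\beta^{1-k}+\ln(1/\beta))$.

**Lemma 6.**

1. *Let $y\to\infty$, $\beta=(A/y)^{1/k}$, and $b=\lceil ky/\beta\rceil$. If $\ln M\le(1+o(1))y$, then $\ln(r_2(b)/M)\ge(1-o(1))\beta b$.*
2. *For $h\ge3$ and $x\to\infty$, we have $\ln r_h(x)\ge(1-o(1))\,x\,(A/\ln^{(h-2)}x)^{1/k}$.*

*Proof.* A tree in $\mathcal R_2$ is a root together with a multiset of trees from $\mathcal R_1$. Hence $\sum_{\tau\in\mathcal R_2}e^{-\beta|\tau|}=ke^{-\beta}e^{\Phi(\beta,\beta)}$.

The Tauberian theorem of Hardy and Ramanujan [9] states the following. If $c_j\ge0$ and $\ln\sum_jc_je^{-\beta j}\sim A\beta^{-k}$ as $\beta\to0$, then $\ln\sum_{j\le b}c_j\sim\min_{\beta>0}(\beta b+A\beta^{-k})$ as $b\to\infty$. By (7), it applies to $\mathcal R_2$. For the stated $b$, it gives $\ln r_2(b)\sim(k+1)y$. Since $\beta b\sim ky$, part (1) follows.

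For part (2), attach $M=\lfloor(x-1)/b\rfloor$ subtrees to a root. This shows $\ln r_{h+1}(x)\ge M\ln(r_h(b)/M)$. For $h=2$, apply part (1) with $y=\ln x$. For $h\ge3$, use induction with $b=\lceil\ln x\,(\ln\ln x)^2\rceil$. In this case $\ln r_h(b)=\Omega(b/\ln b)$ is of larger order than $\ln M$, and $\ln^{(h-2)}b\sim\ln^{(h-1)}x$. ∎

**Upper bound.** Root a tree of order at most $n$ anywhere. Let $\tau_h(v)\in\mathcal R_h$ be the subtree below $v$, cut off at depth $h$. Define
$$\sigma_0(v):=\tau_0(v),\qquad\sigma_h(v):=\bigl(\sigma_{h-1}(\text{parent of }v),\ \tau_h(v)\bigr),$$
with a symbol $\bot$ as the first entry for the root.

Then $\sigma_h(v)$ lists $\tau_{h-j}(v_j)$ for the ancestors $v=v_0,v_1,\dots$ within distance $h$. These trees determine the radius-$h$ ball of $v$. Indeed, for $1\le j<h$, the branch of $\tau_{h-j}(v_j)$ that leads toward $v$ is a truncation of $\tau_{h-j+1}(v_{j-1})$, so its type is known and it can be removed. The remaining pieces, joined along the path of ancestors, form the ball.

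Let $S_h$ be the multiset of all $\sigma_h(v)$, and let $Q_h$ count the possible multisets $S_h$. We have shown that $m^{\rm tree}_{n,d,L}\le Q_L$.

*Few values occur in one tree.* Let $N_h$ be one more than the number of distinct elements of $S_h$. Since $\sum_v|\tau_h(v)|\le(h+1)n$, for every $b\ge1$ we have
$$N_h\le1+(h+1)n/b+N_{h-1}\,r_h(b).$$
Start from $N_0\le k+1$. For $h=1$, take $b=y_1$. For $h\ge2$, take $b=\Theta(y_h)$ with $(4k)^b\le\sqrt{y_{h-1}}$. By induction,
$$N_h=O(n/y_h)\quad\text{for all }h\ge1.\tag{8}$$
Each element of $S_1$ and its multiplicity can be described by $O(\log n)$ bits. So $\ln Q_1=O(n\ln n/y_1)=o(\beta_2n)$.

*From $S_{h-1}$ to $S_h$.* Fix a small $\beta>0$. Define the weight $\omega(\tau)$ of $\tau\in\mathcal R_h$ by charging $\beta$ for each vertex at depth exactly $h$ and $\beta^2$ for each other vertex. Every vertex of the tree lies at depth exactly $h$ below at most one vertex. Hence $\sum_v\omega(\tau_h(v))\le(\beta+h\beta^2)n$. Put
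$$\Psi_h:=-\sum_{\tau\in\mathcal R_h}\ln\bigl(1-e^{-\omega(\tau)}\bigr).$$

Given $S_{h-1}$, the multiset $S_h$ consists of pairs $(\sigma,\tau)$, where $\sigma$ lies in a known set of size $N_{h-1}$. The sum of $e^{-\text{total weight}}$ over all finite multisets of such pairs is $\exp(N_{h-1}\Psi_h)$. Together with (8), this gives, for $h\ge2$,
$$\ln Q_h\le\ln Q_{h-1}+(\beta+h\beta^2)n+O(n\Psi_h/y_{h-1}).\tag{9}$$

We have $\Psi_1=\Phi(\beta,\beta^2)$ and $\sum_{\tau\in\mathcal R_{h+1}}e^{-\omega(\tau)}=ke^{-\beta^2}e^{\Psi_h}$. Since every weight is at least $\beta^2$, it follows that $\Psi_{h+1}\le k(1+\beta^{-2})e^{\Psi_h}$. By (7) and induction, as $\beta\to0$,
$$\Psi_h\le\exp^{(h-1)}\bigl((1+o(1))A\beta^{-k}\bigr).$$

Fix $\eta\in(0,1)$ and take $\beta=(1-\eta)^{-1/k}\beta_h$. Then $A\beta^{-k}=(1-\eta)\ln^{(h-1)}y_{h-1}$, so $\Psi_h\le y_{h-1}^{1-\eta/2}$ for large $n$. The last term of (9) is therefore $o(\beta_hn)$. Letting $\eta\to0$ yields
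$$\ln Q_h\le\ln Q_{h-1}+(1+o(1))\beta_hn.$$
Since $\beta_{h-1}=o(\beta_h)$ for $h\ge3$, we conclude that $\ln Q_L\le(1+o(1))\beta_Ln$.

**Lower bound.** Fix one default feature. A *plug* is a tree in $\mathcal R_L$ that has between $2$ and $b$ vertices and the default feature at its root. There are $r_L(b)/k-1$ plugs. A *frame* is a fixed tree with $N$ designated vertices, called *sockets*. We attach $M>b$ plugs to each socket, by edges to their roots. Our frames have two properties.

- (F1) After the plugs are attached, every frame vertex has degree $1$ or degree greater than $b$.
- (F2) The radius-$(L-1)$ ball of a socket determines which socket it is, whatever plugs are used.

By (F1), the plug roots are exactly the vertices with degree in $[2,b]$ and a neighbor of degree greater than $b$. That neighbor is unique and is the socket. Since $L\ge2$, the color $C_L(v)$ shows whether $v$ is a plug root. If it is, the color determines the plug and, by (F2), its socket. So the $L$-histogram determines the multiset of plugs at every socket. Provided all these trees have order at most $n$,
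$$\ln m^{\rm tree}_{n,d,L}\ge NM\bigl(\ln(r_L(b)/M)-O(1)\bigr).\tag{10}$$
It remains to build frames with $NMb\sim n$. Frame vertices have the default feature unless stated otherwise.

*The frame for $L=2$.* Take $b$ from Lemma 6(1) with $y=\ln y_1$, so that $\beta=\beta_2$. Let $q=\lfloor y_1/\ln n\rfloor$. Join one center to $N=q^k$ sockets, indexed by $z\in[q]^k$. Give socket $z$ exactly $z_c$ leaves with the $c$th feature, for each $c\in[k]$. Put
$$M=\bigl\lfloor\bigl((n-1)/N-1-kq\bigr)/b\bigr\rfloor.$$
The order is at most $n$, and (F1) holds. The neighbor counts of a socket determine $z$, which gives (F2). Since $n/N\sim y_1\ln^kn$, we have $NMb\sim n$ and $\ln M\sim y$. By Lemma 6(1), the right side of (10) is at least $(1-o(1))\beta_2n$.

*The frame for $L\ge3$.* Let $n_0=n$, and let $n_i=\lceil(\ln n_{i-1})^3\rceil$ for $1\le i\le L-2$. Let
$$b=n_{L-1}=\bigl\lceil\ln n_{L-2}\,(\ln\ln n_{L-2})^2\bigr\rceil,\qquad M_i=\bigl\lfloor(n_i-n_i^{3/4})/n_{i+1}\bigr\rfloor.$$
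The frame has levels $0,\dots,L-2$, with a single vertex at level $0$. Each vertex at level $i<L-2$ has $M_i$ children at level $i+1$, numbered $1,\dots,M_i$. The vertices at level $L-2$ are the sockets, and $M=M_{L-2}$.

Each vertex at level $i\ge1$ displays its number as follows. For every position $j\ge1$ at which the number has a binary one, the vertex receives an extra child of degree $n_{i+1}+j$, whose other neighbors are leaves.

Here $j=O(\ln n_{i-1})=O(n_i^{1/3})$ and $n_{i+1}=o(n_i^{1/3})$, so a display uses $O(n_i^{2/3})$ vertices. By downward induction, the subtree below a level-$i$ vertex, including its plugs, has at most $n_i$ vertices. In particular, the order is at most $n$. Property (F1) holds because every $M_i$ exceeds $b$ and every $n_{i+1}$ is at least $b$.

The neighbors of a vertex at level $i\ge1$ fall into three disjoint degree ranges:

- its parent has degree at least $M_{i-1}>n_i$;
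- its extra children have degrees in $(n_{i+1},n_i]$;
- its other children, including any plug roots, have degrees at most $n_{i+1}$.

So its radius-$2$ ball reveals both its parent and its number. The level-$1$ ancestor of a socket is at distance $L-3$. Hence the radius-$(L-1)$ ball of the socket reveals the numbers at all levels $1,\dots,L-2$. This proves (F2).

Finally, $NM=\prod_{i=0}^{L-2}M_i\sim n/b$. Since $\ln n_i\sim3\ln^{(i+1)}n$ for $1\le i\le L-2$, we have $\ln b\sim\ln^{(L)}n$, and thus $\ln^{(L-2)}b\sim\ln^{(2L-3)}n$. Lemma 6(2) gives $\ln r_L(b)\ge(1-o(1))\beta_Lb$, which is of larger order than $\ln M\le\ln n_{L-2}$. By (10), $\ln m^{\rm tree}_{n,d,L}\ge(1-o(1))\beta_Ln$. ∎
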